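# Information-Theoretic Analysis of Online Coloring in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online graph coloring, each vertex must be colored when it arrives. If an adversary chooses the order, the best competitive ratio on $n$ vertices is $n^{1-o(1)}$, even with randomization and unlimited computation. In this paper, we show that it becomes polylogarithmic when the order is uniformly random. Every graph of chromatic number $\chi$ can then be colored with $O(\chi\log(2\chi)\log^3 n)$ colors, while a ratio of $\Omega(\log n)$ is unavoidable. The upper bound holds for every downward-closed constraint on the color classes. We derive it from a zero-sum game in which the designer seeks a random coloring that barely reacts to one additional vertex. Exchanging the order of play leaves a Bayesian problem, which is solved by posterior sampling and a bound on conditional mutual information. Metropolis steps then turn the resulting rule into an online algorithm.

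**Index Terms:** online coloring, random order, minimax theorems, posterior sampling, information-theoretic bounds.

## I. Introduction

Graph coloring is among the classical problems of online computation. Vertices arrive one at a time with their edges to earlier vertices, and each receives a permanent color. Lovász, Saks, and Trotter [1] obtained the first sublinear competitive ratio, and Halldórsson [2] achieved $O(n/\log n)$ with randomization. Little more is possible, since Halldórsson and Szegedy [3] proved a lower bound of $\Omega(n/\log^2 n)$. This bound is information-theoretic, and it persists when the graph is known up to isomorphism [4]. Even for 3-colorable graphs, the known algorithms use polynomially many colors [5], [6].

These lower bounds depend on a carefully chosen order. It is natural to ask whether the barrier remains when the graph is arbitrary and the order is random. For the greedy algorithm it does: Kučera [7] found graphs of chromatic number at most $n^{\epsilon}$ on which greedy uses $\Omega(n/\log n)$ colors in almost every order. Positive results are available for special classes, such as forests [8], [9]. For general graphs, to the best of our knowledge, no ratio better than the adversarial $O(n/\log n)$ was known.

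Our approach comes from learning theory. Hafez-Kolahi, Moniri, and Kasaei [10] treat minimax excess risk as a game between a designer and the world, and let the world move first. The designer then knows a prior. The bounds of Xu and Raginsky [11] control the risk of posterior sampling by the information in one additional observation, and the chain rule makes this information small.

In this paper, we apply that idea to a game about the stability of colorings. The outcome is that the optimal competitive ratio $\rho_n$ of random-order graph coloring satisfies

$$\Omega(\log n)\le \rho_n\le O(\log^4 n).$$

For every fixed $k$, we color $k$-colorable graphs with $O(\log^3 n)$ colors. As in the adversarial lower bounds, computation is unrestricted.

All proofs are collected in the appendix.

## II. Notations and preliminaries

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$ with $n\ge2$. We use $H$, $I$, $\mathrm{KL}$, and $d_{\rm TV}$ for entropy, mutual information, relative entropy, and total variation distance. Pinsker's inequality states that $d_{\rm TV}^2\le \mathrm{KL}/2$.

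An *instance* $w$ is a family of subsets of an $n$-element set, called *independent*, which contains all singletons and is closed under taking subsets. A coloring is *proper* if every color class is independent. The least number of colors in a proper coloring is $\chi(w)$. Graph coloring, hypergraph coloring, and vector bin packing are special cases.

In the random-order model, the algorithm knows $n$ and the elements arrive in a uniformly random order. The algorithm sees which subsets of the arrived elements are independent, and must maintain a proper coloring without recoloring. Its competitive ratio is the maximum, over instances, of the expected number of colors divided by $\chi(w)$.

It is convenient to add a *blank* symbol $*$. Let $\mathcal X=[n]\cup\{*\}$, and define

$$\mu(*)=\tfrac12,\qquad \mu(v)=\tfrac1{2n}\quad (v\in[n]).$$

For $k\ge2$, let $\mathcal W$ be the finite set of instances on $[n]$ with $\chi(w)\le k$. The *view* $O_w(z)$ of a sequence $z$ over $\mathcal X$ consists of $z$ and the list of independent subsets of its non-blank entries. It determines the view of every sequence made from entries of $z$ and blanks.

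The positions of $x\in\mathcal X^b$ are called *slots*. A proper $K$-coloring of $x$ gives the value $0$ to blank slots and colors in $[K]$ to the others, so that the entries of each color form an independent set. Properness can be checked from the view.

## III. Game of stable coloring and the order of play

A coloring chosen today is useful tomorrow only if a new element would not have changed it. We first study this property without the online constraint.

Fix positive integers $b,\ell,R$ and a real $\kappa>0$, and put

$$M=R(\ell+b),\qquad J=\lceil \kappa/\log 2\rceil,\qquad K=k(J+1).$$

A *coloring rule* $\Gamma$ receives a view $O_w(s,x)$, where $w\in\mathcal W$, $s\in\mathcal X^M$, and $x\in\mathcal X^b$. It returns a distribution $\Gamma^{s,x}$ on proper $K$-colorings of $x$. The sequence $s$ is a training sample and is not colored. We require symmetry: permuting the slots permutes the coloring. The dependence on $w$, which is only through the view, is suppressed.

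Let $\Gamma_{-i}^{s,x}$ be the joint law of the colors of all slots except $i$. The *instability* at $v$ is

$$e(\Gamma;w,v,s)=\mathbb E_{X\sim\mu^{\otimes(b-1)}}\, d_{\rm TV}\Big(\Gamma_{-1}^{s,(v,X)},\ \Gamma_{-1}^{s,(*,X)}\Big).$$

The designer chooses $\Gamma$ and wants this quantity to be small. If $w$ were announced first, a fixed coloring of $w$ would have zero instability. The difficulty is to find one rule for all instances.

### A. Minimax theorem for instability

Since every element must be colored, a guarantee for a typical $v$ is insufficient. We therefore let the world bias the test element and the sample as well. Let $\mathcal P_\kappa$ be the set of laws $\Pi$ of $(W,V,S)$ such that

$$\Pi(w,v,s)\le e^{\kappa}\,\Pi_W(w)\,\mu(v)\,\mu^{\otimes M}(s)\quad\text{for all } w,v,s. \tag{1}$$

In particular, the world may fix an instance and condition $(V,S)$ on any event of probability at least $e^{-\kappa}$.

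**Theorem 1.** *The game has a value:*

$$\min_\Gamma\max_{\Pi\in\mathcal P_\kappa}\mathbb E_\Pi\, e(\Gamma;W,V,S)=\max_{\Pi\in\mathcal P_\kappa}\min_\Gamma\mathbb E_\Pi\, e(\Gamma;W,V,S).$$

### B. Relation to earlier uses of duality and stability

Passing from worst-case inputs to a prior is the principle of Yao [12]. Besides [10], it has been combined with posterior sampling to prove upper bounds for adversarial bandits [13]. Our notion of instability is an averaged total variation form of joint differential privacy [14]. It is also related to the average sensitivity of graph algorithms [15].

The closest online result is that of Rubinstein [16], who selects *one* independent set with a polylogarithmic ratio under any downward-closed constraint. Such an algorithm cannot simply be repeated to obtain a coloring, because the elements it rejects need not be in random order. Random-order set cover [17] has a ratio logarithmic in the number of available sets, which is exponential here.

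## IV. The information-theoretic view on stable coloring

### A. The Bayesian problem

Suppose that $W$ has a known prior, and fix a proper $k$-coloring $c_w$ of every $w\in\mathcal W$. The natural rule samples the colors of the slots from their posterior. Let $C=c_W(X)$ be the colors of $b-1$ slots, and let $Y^t=(Y_1,\dots,Y_t)$ be training entries. The chain rule gives

$$\sum_{t=0}^{\ell-1} I\big(C;\,O_W(X,Y^{t+1})\,\big|\,O_W(X,Y^{t})\big)\le b\log k .$$

Thus, for some sample size, one further entry carries at most $(b\log k)/\ell$ nats about $C$. By Pinsker's inequality, it hardly moves the posterior. This is the counterpart of the capacity bound in [10].

That argument covers a typical entry. To cover the entry chosen by the world, we group entries by how strongly they resemble it, and give each group its own $k$ colors. A group favored by a factor $2^j$ has probability $O(2^{-j})$. Its colors therefore have proportionally less entropy, and the two factors cancel.

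**Theorem 2.** *For every $\Pi\in\mathcal P_\kappa$, there is a coloring rule such that*

$$\mathbb E_\Pi\, e(\Gamma;W,V,S)\le 3\sqrt{\frac{\kappa}{R}}+3\sqrt{\frac{b\log k}{\ell}}.$$

### B. Upper bound on minimax instability

Combining Theorems 1 and 2 removes the prior. Call a sample $s$ *good* for $(\Gamma,w)$ if $e(\Gamma;w,v,s)\le 1/4$ for all $v\in\mathcal X$.

**Theorem 3.** *If $R\ge576\kappa$ and $\ell\ge576\,b\log k$, there is a single rule $\Gamma$ such that, for every $w\in\mathcal W$, a sample $S\sim\mu^{\otimes M}$ is good with probability at least $1-2ne^{-\kappa}$.*

## V. Designing an online algorithm from a stable rule

### A. Replacing old elements by new ones

Fix $\Gamma$, $w$, and $s$. A *table* is a pair $(x,c)$ with $\Gamma^{s,x}(c)>0$. A random table is *stationary* if $x\sim\mu^{\otimes b}$ and $c\sim\Gamma^{s,x}$.

To *offer* $v$ to slot $i$, let $x'$ be $x$ with $x_i$ replaced by $v$, and take an independent $\xi$ uniform on $(0,1]$. The offer is accepted if

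$$\xi\le \Gamma_{-i}^{s,x'}(c_{-i})\big/\Gamma_{-i}^{s,x}(c_{-i}). \tag{2}$$

On acceptance, $x$ becomes $x'$, and $c_i$ is drawn from $\Gamma^{s,x'}$ conditionally on $c_{-i}$. Otherwise nothing changes. This is a Metropolis–Hastings step [18]. The coloring stays proper, and no other slot changes its color.

**Lemma 4.** *Consider a stationary table and a fixed slot.*

*(a) After an independent draw from $\mu$ is offered, the table is stationary.*

*(b) If $s$ is good, every fixed $v$ is accepted with probability at least $1/2$.*

We fill a table with past elements and make one offer to each slot. An accepted element then keeps its slot and its color permanently.

### B. Coloring every element

One table may reject a constant fraction of the elements. Among logarithmically many independent tables, however, every element is likely to be acceptable to at least a quarter. Sending each element to such a table would bias the inputs of the tables and destroy stationarity. We cancel this bias exactly, by mixing in unused past elements that are routed with the opposite bias. This yields the main result.

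**Theorem 5.** *There are an absolute constant $C$ and a randomized online algorithm with the following property. On every instance with $n$ elements in random order, the number of colors is at most*

$$C\,\chi\log(2\chi)\log^3 n,\qquad \chi=\chi(w),$$

*both in expectation and with probability at least $1-1/n$. The algorithm does not need to know $\chi$.*

### C. Can the ratio be constant?

The next theorem shows that it cannot, already for graphs. The construction adapts the hidden colors of [3], using multiplicities to impose an approximate order of arrival.

**Theorem 6.** *Let $k$ be even, $1\le d\le k-1$, and $k3^d\le n$. For every randomized online algorithm, there is a $k$-colorable graph on $n$ vertices on which it uses at least $kd/16$ colors in expectation under random order.*

Taking $k$ of order $\sqrt n$ and $d=\lfloor\log_3(n/k)\rfloor$ gives $\rho_n=\Omega(\log n)$.

## VI. A discussion about the assumptions

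We compare the roles of three features of the model.

**(1) Order.** Random order cannot be dropped, by [3]. For fixed $k$, adversarial order requires $\Omega(\log^{k-1}n)$ colors [5]. Theorem 5 therefore separates the two models for every fixed $k\ge5$ as well.

**(2) Constraints.** The upper bound uses only downward closure. It applies to hypergraphs of any rank and to vector bin packing, with no dependence on the rank or the dimension.

**(3) Computation.** The rule in Theorem 3 is the solution of a finite but very large linear program. A polynomial-time algorithm with the guarantee of Theorem 5 would, after shuffling its input, approximate the chromatic number within a polylogarithmic factor. Approximation within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [19], so this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VII. Conclusion and future work

We showed that random order reduces the competitive ratio of online coloring from nearly linear to polylogarithmic. Duality reduced the search for a stable coloring to a Bayesian problem, and an information bound showed that posterior sampling solves it.

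We have not determined the exact power of the logarithm, which lies between one and four. It would also be interesting to identify graph classes for which stable rules can be sampled efficiently.

## Appendix

We use the following minimax theorem [20]. If $\mathcal A$ and $\mathcal B$ are nonempty compact convex subsets of Euclidean spaces, and $f$ is continuous, convex on $\mathcal A$, and concave on $\mathcal B$, then $\min_{\mathcal A}\max_{\mathcal B}f=\max_{\mathcal B}\min_{\mathcal A}f$.

### A. Proof of Theorem 1

There are finitely many views and colorings, and symmetry is a linear condition. Hence the rules form a compact convex set. It contains the rule that is uniform over all proper $K$-colorings. The constraints (1) are linear in $\Pi$, so $\mathcal P_\kappa$ is also nonempty, compact, and convex. The payoff is continuous, linear in $\Pi$, and convex in $\Gamma$, because total variation is jointly convex. The minimax theorem applies. ∎

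### B. Proof of Theorem 2

Fix $\Pi$, and let $P=\Pi_W\otimes\mu^{\otimes(M+1)}$ be the unbiased law of $(W,V,S)$. Under both laws, let $X\sim\mu^{\otimes(b-1)}$ be independent of everything else. Split $S$ into blocks $B_1,\dots,B_R$ of length $\ell+b$. Write $B^r=(B_1,\dots,B_r)$ and $O_r=O_W(V,B^r)$.

We first locate a block that reveals little about the bias, by the standard entropy-increment argument.

**Lemma 7.** *There is $r\in\{0,\dots,R-1\}$ with the following property. Let $h=d\Pi_{O_r}/dP_{O_r}$, and let $Y^\ell$ be the first $\ell$ entries of $B_{r+1}$. For every $[0,1]$-valued function $F$ of $O_W(V,B^r,Y^\ell,X)$,*

$$\mathbb E_\Pi F\le \mathbb E_P[h(O_r)F]+3\sqrt{\kappa/R}.$$

*Proof.* Put $D_r=(W,V,B^r)$, and define

$$\alpha_r=\mathrm{KL}(\Pi_{D_r}\|P_{D_r}),\qquad \beta_r=\mathrm{KL}(\Pi_{O_r}\|P_{O_r}).$$

By data processing and (1), both sequences are nondecreasing and lie in $[0,\kappa]$. Thus, for some $r$, both increments from $r$ to $r+1$ are at most $2\kappa/R$.

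Let $\Pi'=\Pi_{D_r}\otimes\mu^{\otimes(\ell+b)}$. By the chain rule, the two increments are $\mathrm{KL}(\Pi_{D_{r+1}}\|\Pi')$ and $\mathrm{KL}(\Pi_{O_{r+1}}\|h\,P_{O_{r+1}})$. With $\epsilon=\sqrt{\kappa/R}$, Pinsker's inequality gives

$$d_{\rm TV}(\Pi_{D_{r+1}},\Pi')\le\epsilon,\qquad d_{\rm TV}(\Pi_{O_{r+1}},h\,P_{O_{r+1}})\le\epsilon .$$

Let $F'$ be $F$ with $X$ replaced by the last $b-1$ entries of $B_{r+1}$. It is a function of $O_{r+1}$. Under $\Pi'$ and under $P$, those entries are i.i.d. and independent of $(D_r,Y^\ell)$, just as $X$ is. Therefore,

$$
\begin{aligned}
\mathbb E_\Pi F&\le \mathbb E_{\Pi'}F+\epsilon=\mathbb E_{\Pi'}F'+\epsilon\le \mathbb E_\Pi F'+2\epsilon\\
&\le \mathbb E_P[hF']+3\epsilon=\mathbb E_P[hF]+3\epsilon. \qquad ∎
\end{aligned}
$$

We can now prove Theorem 2. Fix this $r$, and note that $0\le h\le e^\kappa$ and $\mathbb E_Ph=1$. All expectations, posteriors, and information quantities below are taken under $P$.

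**(Groups)** For $z\in\mathcal X$, let $g(z)$ be the least integer $j\ge0$ such that $h(O_W(z,B^r))\le2^j$. Then $g(z)\le J$, and

$$h(O_r)\le 2^{g(V)}\le 1+2h(O_r).$$

Writing $p_j=P(g(V)=j)$, we obtain

$$\sum_{j=0}^J2^jp_j\le3. \tag{3}$$

Define $z^{(j)}=z$ if $g(z)=j$, and $z^{(j)}=*$ otherwise. This masking is applied to sequences entrywise.

**(The rule)** Fix $t\in\{0,\dots,\ell-1\}$, to be chosen later. Set $c_w(*)=0$, and regard $(V,X)$ as the slots. Independently for each $j$, the rule draws a vector from the posterior of $c_W((V,X)^{(j)})$ given

$$U_{j,t}^+=O_W\big(B^r,X^{(j)},(Y^t)^{(j)},V^{(j)}\big).$$

A non-blank slot in group $j$ receives the pair consisting of $j$ and its sampled color.

The groups and the masked views are functions of the input view, and at most $K$ colors are used. Each sampled vector comes from a proper coloring of an instance with the same masked view, so it is proper for the actual instance. The rule is symmetric because the slots are i.i.d. under $P$. On input views of probability zero, use the uniform distribution over proper $K$-colorings.

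**(Information in one entry)** Let

$$C_j=c_W(X^{(j)}),\qquad U_{j,t}=O_W\big(B^r,X^{(j)},(Y^t)^{(j)}\big),$$

and put $I_{j,t}=I(C_j;U_{j,t}^+\mid U_{j,t})$. Given $(W,B^r,X,Y^t)$, both $V$ and $Y_{t+1}$ have law $\mu$. Hence

$$I_{j,t}=H(C_j\mid U_{j,t})-H(C_j\mid U_{j,t+1}).$$

The view $U_{j,0}$ identifies the non-blank positions of $X^{(j)}$. Their expected number is at most $bp_j$, and each has $k$ possible colors. It follows that

$$\sum_{t=0}^{\ell-1}I_{j,t}\le H(C_j\mid U_{j,0})\le bp_j\log k .$$

By (3), we may choose $t$ so that

$$\sum_j2^jI_{j,t}\le \frac{3b\log k}{\ell}. \tag{4}$$

**(Instability)** Let

$$\Delta_j=d_{\rm TV}\big(P_{C_j|U^+_{j,t}},P_{C_j|U_{j,t}}\big),$$

and let $\Delta_j^*$ be its value when $V$ is replaced by $*$. Pinsker's inequality gives $\mathbb E\Delta_j^2\le I_{j,t}/2$. The variable $\Delta_j^*$ is a function of $U_{j,t}$, and the event $V=*$ has probability $1/2$ independently of $U_{j,t}$. Thus $\mathbb E(\Delta_j^*)^2\le2\,\mathbb E\Delta_j^2\le I_{j,t}$.

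Now put

$$F=d_{\rm TV}\big(\Gamma_{-1}^{S,(V,X)},\Gamma_{-1}^{S,(*,X)}\big).$$

Replacing $V$ by $*$ changes only the masked view of group $g(V)$. The groups are sampled independently, so $F\le\Delta_{g(V)}+\Delta^*_{g(V)}$. Using (4),

$$\mathbb E[hF^2]\le\sum_j2^j\,\mathbb E\big[2\Delta_j^2+2(\Delta_j^*)^2\big]\le3\sum_j2^jI_{j,t}\le\frac{9b\log k}{\ell}.$$

Since $\mathbb Eh=1$, Cauchy–Schwarz gives $\mathbb E[hF]\le3\sqrt{b\log k/\ell}$. Finally, $F$ is a function of $O_W(V,B^r,Y^\ell,X)$, and its mean under $\Pi$ is the expected instability. Lemma 7 completes the proof. ∎

### C. Proof of Theorem 3

Each term in Theorem 2 is at most $1/8$. By Theorem 1, one rule has expected instability at most $1/4$ under every $\Pi\in\mathcal P_\kappa$.

Fix $w$, and let $\mathcal E$ be the set of pairs $(v,s)$ with instability greater than $1/4$. If $\mu^{\otimes(M+1)}(\mathcal E)\ge e^{-\kappa}$, then fixing $W=w$ and conditioning on $\mathcal E$ gives a member of $\mathcal P_\kappa$ with expected instability greater than $1/4$. This is impossible, so $\mu^{\otimes(M+1)}(\mathcal E)<e^{-\kappa}$. Every $v$ has mass at least $1/(2n)$. Therefore $S$ fails to be good with probability at most $2ne^{-\kappa}$. ∎

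### D. Proof of Lemma 4

(a) Let the tables $(x,c)$ and $(x',c')$ agree outside slot $i$. The probability of starting at the first and moving to the second by an accepted offer is

$$\mu^{\otimes b}(x)\,\mu(x_i')\,\min\big\{\Gamma^{s,x}_{-i}(c_{-i}),\Gamma^{s,x'}_{-i}(c_{-i})\big\}\;\Gamma^{s,x}(c_i\mid c_{-i})\,\Gamma^{s,x'}(c_i'\mid c_{-i}).$$

This expression is symmetric in the two tables. Rejected offers change nothing, so detailed balance holds.

(b) Given $x$, the acceptance probability is

$$\sum_{c_{-i}}\min\big\{\Gamma^{s,x}_{-i}(c_{-i}),\Gamma^{s,x'}_{-i}(c_{-i})\big\}=1-d_{\rm TV}\big(\Gamma^{s,x}_{-i},\Gamma^{s,x'}_{-i}\big).$$

Compare both laws with the one in which slot $i$ is blank. By the triangle inequality and the symmetry of $\Gamma$, the mean distance is at most

$$e(\Gamma;w,v,s)+\mathbb E_{x_i\sim\mu}\,e(\Gamma;w,x_i,s)\le\tfrac12. \qquad ∎$$

### E. Proof of Theorem 5

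For each $k\ge2$, we construct an algorithm $A_k$ that may leave elements uncolored. It always maintains a proper partial coloring with $O(k\log k\log^3n)$ colors. If $\chi(w)\le k$, it colors everything with probability at least $1-1/n$. It stops coloring if the revealed instance ceases to be $k$-colorable, which keeps all views in the domain of the rules.

**(An i.i.d. stream)** The algorithm generates $Z_1,Z_2,\ldots$ i.i.d. from $\mu$. When a name in $[n]$ first appears, it receives the next arriving element and gives it that name. Given the whole stream, the naming is a uniformly random bijection, because the arrival order is uniform. The naming is therefore independent of the stream, and we condition on it. We now have a fixed instance on $[n]$, an i.i.d. stream, and access to the view of each prefix.

An element takes the color assigned to its first occurrence. The algorithm processes $N=n^4$ entries. Some name is missing from them with probability at most $ne^{-n^3/2}$.

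**(Phases)** Set

$$\kappa=10\log n,\quad R=\lceil576\kappa\rceil,\quad \lambda=\lceil576\log k\rceil,\quad L=32R(\lambda+1).$$

The first $2L$ entries receive distinct colors. A phase starting after $m\ge2L$ entries uses

$$b=\lfloor m/(2L)\rfloor,\qquad \ell=\lambda b,\qquad T=Lb/4,$$

and the rule of Theorem 3 for these parameters. It is responsible for the next $T/8$ entries. This number is an integer and is at least $m/128$.

We have $M=Lb/32$, so $M+Lb+T\le m$. Assign fixed, disjoint positions among the first $m$ entries to the sample $S$, to the slots of $L$ tables, and to a reserve of $T$ entries. Color the tables independently using $\Gamma$ and the common sample $S$. Each table of each phase has its own palette.

Each table receives offers at slots $1,\dots,b$ in turn, whether or not it accepts them. After $b$ offers it is *exhausted* and ignores further ones. All its internal randomness, including the variables $\xi$ in (2), is drawn in advance. It is *open to* $v$ if it is not exhausted and would accept $v$ as its next offer.

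**(Routing)** Let $\nu(\cdot\mid v)$ be uniform on the tables currently open to $v$ if there are at least $L/4$ of them. Otherwise, let it be uniform on all tables. In both cases $\nu(q\mid v)\le4/L$. Each step of the phase is of one of two kinds, chosen by an independent coin.

- With probability $1/4$, the step is *live*. Take the next stream entry $v$ and offer it to a table drawn from $\nu(\cdot\mid v)$. If it is accepted, assign it the resulting color.
- With probability $3/4$, take the next reserve entry $v$ and offer it to table $q$ with probability $(4/L-\nu(q\mid v))/3$.

The probabilities in the second case are nonnegative and sum to one. Colors given to reserve entries and to initial slots are internal to the algorithm.

The phase stops after $T/8$ live steps or after $T$ steps in total, whichever comes first. In the latter case, its remaining entries are left uncolored. An accepted live entry is never replaced or recolored, so the output is always proper.

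**(Independence)** Assume that $\chi(w)\le k$. For the analysis, continue the phase for all $T$ steps. Let $V_\tau$ and $Q_\tau$ be the entry and the table used at step $\tau$.

Condition on $S$, the initial tables, their internal randomness, and the earlier steps of this phase. None of these depends on the next reserve entry or the next stream entry. Thus $V_\tau$ has law $\mu$ independently of the coin, and the conditional probability that $(V_\tau,Q_\tau)=(v,q)$ is

$$\mu(v)\Big[\frac14\,\nu(q\mid v)+\frac34\cdot\frac{4/L-\nu(q\mid v)}3\Big]=\frac{\mu(v)}L .$$

Hence the pairs $(V_\tau,Q_\tau)$ are i.i.d. with this product law. They are independent of $S$, the initial tables, and their internal randomness.

Now condition only on a good $S$ and on $(Q_1,\dots,Q_T)$. The tables evolve independently, each receiving i.i.d. offers from $\mu$. By Lemma 4(a), each is stationary before every step.

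**(Failure probability)** Fix a step and $v\in[n]$. At most $T/b=L/4$ tables are exhausted. By Lemma 4(b), the others are independently open to $v$, each with probability at least $1/2$. The expected number of open tables is at least $3L/8$. By Hoeffding's inequality, fewer than $L/4$ are open with probability at most $e^{-L/32}$.

The same inequality shows that, unconditionally, fewer than $T/8$ steps are live with probability at most $e^{-T/32}$. Together with Theorem 3, the probability that the phase leaves a non-blank entry uncolored is at most

$$2ne^{-\kappa}+Tn\,e^{-L/32}+e^{-T/32}\le3n^{-9}.$$

Here we used $L\ge128\kappa$ and $L/4\le T\le n^4$. There are at most $n^4$ phases. By a union bound, $A_k$ fails with probability at most $3n^{-5}+ne^{-n^3/2}\le1/n$.

**(Number of colors)** Each phase multiplies $m$ by at least $129/128$, so there are in fact $O(\log n)$ phases. Each uses at most $LK$ colors, where $L=O(\log n\log k)$ and $K=O(k\log n)$. The total, including the first $2L$ colors, is $O(k\log k\log^3n)$.

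**(Unknown chromatic number)** Run $A_k$ in parallel for $k=2,4,\dots,2^{\lceil\log_2n\rceil}$, with disjoint palettes. Give each element the color from the smallest $k$ that colors it, or a new color if there is none. The result is proper by downward closure.

Let $k^*$ be the smallest of these values with $k^*\ge\chi$, so that $k^*\le2\chi$. With probability at least $1-1/n$, only palettes with $k\le k^*$ are used. Their total size is $O(\chi\log(2\chi)\log^3n)$. At most $n$ colors are ever used, so the failure event adds at most one to the expectation. ∎

### F. Proof of Theorem 6

**(Construction)** Since $k$ is even, the complete graph on $[k]$ decomposes into $k-1$ perfect matchings. Take $d$ of them. Each pair $p$ in the $j$th matching is a *type* of level $j$, and has $3^{d-j}$ copies. Independently for each type, choose a hidden color $c(p)$ uniformly from $p$.

The copies are the vertices, and copies of the same type are nonadjacent. For distinct types $p,q$ with $\mathrm{level}(p)\le\mathrm{level}(q)$, join their copies exactly when $c(p)\notin q$. In particular, disjoint types are always joined. Since $c(q)\in q$, the hidden colors form a proper $k$-coloring. There are at most $k3^d$ copies, and we add isolated padding vertices to reach $n$.

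**(Early types)** Call a type $p$ of level $j$ *early* if its first copy precedes all copies of higher-level types that intersect $p$. Each higher level has two such types, so the number of these copies is

$$2\sum_{i=j+1}^d3^{d-i}=3^{d-j}-1.$$

Thus $p$ is early with probability greater than $1/2$.

Condition on an order in which $p$ is early, on the randomness of the algorithm, and on all hidden colors except $c(p)$. The graph revealed up to and including the first copy of $p$ does not depend on $c(p)$. Hence neither does the color class $A$ in which the algorithm places this copy.

Let $c(A)$ be the set of hidden colors of the non-padding vertices already in $A$. These vertices are nonadjacent to the copy of $p$. Since $p$ is early, they have lower level, and so $c(A)\subseteq p$.

**(Charging)** Charge $p$ to $A$ if $c(A)=\emptyset$ or $c(A)\cup\{c(p)\}=p$. As $c(p)$ is uniform on $p$, this has conditional probability at least $1/2$.

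A class receives at most one charge of the first kind. It also receives at most one of the second kind, because its set of hidden colors only grows and distinct types are distinct pairs. There are $kd/2$ types, so the expected number of colors is at least

$$\frac12\cdot\frac{kd}{2}\cdot\frac14=\frac{kd}{16}.$$

This is an average over the hidden colors, so the bound holds for some fixed choice of them. ∎
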